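# The cost of recovering nonconvex boundaries via scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Xia and Zhang traced the boundary of a closed set by cone scalarizations, assuming exterior cones of radius $r$ and aperture $\alpha=\arccos(1-\eta)$ whose orient may vary from point to point. We determine how many scalarized problems are needed to reach Hausdorff accuracy $\delta$. For subsets of the unit ball of $\mathbb R^m$, with $m\ge2$, $\eta\le1/2$, and $\delta$ small in terms of $m,r,\eta$, the worst-case number is of order $\min\{r,1\}^{-1}(\eta\delta)^{-(m-1)}$, with constants depending only on $m$. A uniform parameter grid at half the aperture attains this order. No adaptive or randomized method does better, even if it may request a maximizer of any upper semicontinuous function. The underlying construction also settles how large such boundaries can be. For compact sets and $r=\infty$, the boundary has area at most $\sin^{-m}\alpha$ times the surface area of any enclosing convex body. This factor is optimal in the plane for every aperture, and optimal up to a dimensional constant for every $m$.

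## 1. Introduction

A dual representation of a set turns into an algorithm once its parameters are discretized, and its practical value depends on how many parameter values are needed. For a convex body in $\mathbb R^m$, of order $\delta^{-(m-1)/2}$ supporting half-spaces give accuracy $\delta$ ([Dudley, 1974]). For nonconvex sets, [Ma–Xia–Zhang, 2025] replace half-spaces by truncated circular cones, building on [Pascoletti–Serafini, 1984]. Their only hypothesis is that each boundary point carries an exterior cone of a fixed radius $r$ and aperture $\alpha=\arccos(1-\eta)$. The orient of this cone is unrestricted.

Their scalarized problems have three parameters: an orient, a base point, and a level. They reduce the base point to $m-1$ dimensions, consider further reductions, and propose the design of efficient algorithms as a topic for research. The present paper determines how much can be saved in the worst case.

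We first show that, for a subset of the unit ball and with cones of half the aperture, it suffices to take of order $\alpha^{-(m-1)}$ orients, $(\alpha\delta)^{-(m-1)}$ base points for each orient, and $1/\min\{r,1\}$ levels. Since $\eta$ is comparable to $\alpha^2$, the total is of order
$$\frac1{\min\{r,1\}\,(\eta\delta)^{m-1}}.\tag{1.1}$$
This product looks wasteful, because each boundary point needs only one orient. Our main result, Theorem 5.6, is that (1.1) is nevertheless optimal up to a dimensional constant when $\eta\le1/2$ and $\delta$ is small enough. The lower bound covers every method that learns about the set by requesting maximizers of functions over it. If a factor $\eta^\kappa$ is conceded, for any fixed $\kappa>0$, it already holds when $\delta/\min\{r,1\}$ is polynomially small in $\eta$.

The last step of the lower bound, hiding a perturbation where the algorithm has not looked, is standard ([Nemirovski–Yudin, 1983]). Under a flat face there is room for only about $(\alpha\delta)^{-(m-1)}$ conical holes of depth $\delta$. The difficulty is to gain the factor $\alpha^{-(m-1)}$, for which we need a single set that has horizontal faces of total area about $\alpha^{-(m-1)}$, all reached by exterior cones. Existing lower bounds in multi-criteria optimization, such as [Teytaud, 2011] for comparison-based methods and [Zhang, 2024] for hypervolume regret, concern a fixed ordering cone, where this factor does not arise.

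We are thus led to ask how large the boundary can be. The sets in question are the cone-convex sets of [Cholaquidis–Cuevas–Fraiman, 2014], called lighthouse sets there when $r=\infty$. Finite area under cone conditions follows from a decomposition into Lipschitz graphs; see [Barles et al., 2009, Thm. 5.8] and, recently, [Abbas–Azzouz, 2026]. For planar objects covered by fat triangles, [Bose–Cheong–Dujmović, 2011] prove a perimeter bound that is cubic in the inverse angle. A single Lipschitz graph with these exterior cones, on the other hand, has at most $1/\sin\alpha$ times the area of its projection. We show that the correct factor is $\sin^{-m}\alpha$, exactly when $m=2$ and up to a dimensional constant in general.

The upper bound on the area is a line-counting argument of Cauchy–Crofton type; compare [Gyenes, 2011]. The main new ingredient is the matching construction. It combines the repeated small turns of Venetian blind constructions ([Falconer, 1986]) with the covering of a face by small pyramids, familiar from differential inclusions ([Cellina, 1993]). Here a whole cone must stay empty at every boundary point. We arrange this by discarding, at each stage, only directions that graze the current face.

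Section 2 fixes the model, and Section 3 analyzes the grid. Section 4 contains the area bound and the construction. The lower bound on the number of scalarizations is proved in Section 5, and Section 6 lists what remains open.

## 2. Preliminaries

Let $m\ge2$. We write $x=(x',x_m)\in\mathbb R^{m-1}\times\mathbb R$ and $e_m=(\mathbf 0,1)$. The closed ball of radius $r$ about $\mathbf 0$ is $\overline B(r)$, the volume of $\overline B(1)$ is $v_m$, and $Q=[-1,1]^m$. The *area* $|E|$ of a set is its $(m-1)$-dimensional Hausdorff measure. Positive constants $c_m,C_m$ depend only on $m$ and may change from line to line.

For a unit vector $\nu$, $\eta\in(0,1]$, and $r\in(0,\infty]$, put
$$K_\nu(\eta)=\{\beta:(1-\eta)\|\beta\|\le\langle\beta,\nu\rangle\},\qquad K^r_\nu(\eta)=\overline B(r)\cap K_\nu(\eta),\qquad \breve K^r_\nu(\eta)=\overline B(r)\cap\operatorname{int}K_\nu(\eta).$$
Throughout, $\alpha=\arccos(1-\eta)$ and $\bar r=\min\{r,1\}$. Note that $\eta\le\sin^2\alpha\le2\eta\le\alpha^2$. The following is Assumption 3.1 of [Ma–Xia–Zhang, 2025].

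**Definition 2.1.** A closed set $D$ satisfies $\mathrm E(r,\eta)$ if for each $f\in\partial D$ there is a unit vector $\nu$ with $(f+\breve K^r_\nu(\eta))\cap D=\emptyset$. The class of nonempty closed subsets of $\overline B(1)$ satisfying $\mathrm E(r,\eta)$ is denoted by $\mathcal D(r,\eta)$.

Our model allows arbitrary scalarizations and charges one unit for solving each of them globally.

**Definition 2.2.** A *query* is an upper semicontinuous function $\phi:\mathbb R^m\to[-\infty,\infty)$. Its *answer* is the lexicographically smallest maximizer of $\phi$ over $D$, which also reveals the optimal value. A *method* chooses queries adaptively, possibly at random, and then outputs a set. Let $N(r,\eta,\delta)$ be the least $N$ for which some method uses at most $N$ queries and, for every $D\in\mathcal D(r,\eta)$, outputs with probability at least $2/3$ a set within Hausdorff distance $\delta$ of $\partial D$.

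Two elementary lemmas will verify the cone condition in our examples.

**Lemma 2.3.** *Let $D$ be closed, $W$ open, and $\Gamma$ an open cone with $W+\Gamma\subset W$. Every $x\in\partial(D\setminus W)\setminus\partial D$ satisfies $x+\Gamma\subset W$. In particular, if $D$ satisfies $\mathrm E(\infty,\eta)$ and $\Gamma$ contains some $\operatorname{int}K_\nu(\eta)$, then $D\setminus W$ satisfies $\mathrm E(\infty,\eta)$.*

*Proof.* Such a point $x$ is interior to $D$, so it lies in $\operatorname{cl}W$. Given $\beta\in\Gamma$, take $y\in W$ so close to $x$ that $\beta+x-y\in\Gamma$. Then $x+\beta\in y+\Gamma\subset W$. ∎

**Lemma 2.4.** *Let $\lambda=\bar r/(4\sqrt m)$. There are at least $(4\bar r)^{-m}$ pairwise disjoint cubes $p_i+\lambda Q$ such that $\bigcup_i(p_i+\lambda D_i)\in\mathcal D(r,\eta)$ whenever the nonempty closed sets $D_i\subset Q$ satisfy $\mathrm E(\infty,\eta)$.*

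*Proof.* Take a maximal $2\bar r$-separated set $\{p_i\}$ in $\overline B(1/2)$. Comparing volumes gives the count. Each cube lies within $\bar r/4$ of its center. If $r\ge1$ there is only one cube, and otherwise distinct cubes are at least $3r/2$ apart. ∎

We also use Vitali's covering theorem in the following form. Given a convex body, every bounded open set contains finitely many pairwise disjoint, arbitrarily small positive homothets of it that fill all but an arbitrarily small part of its measure.

## 3. Boundary recovery by way of a parameter grid

Set $\eta'=1-\cos(\alpha/2)$ and $\epsilon=\bar r/4$. For a base point $a$, a unit orient $b$, and a level $k\ge1$, define
$$\phi^{(k)}_{a,b}(f)=\sup\{y\in[0,k\epsilon]:f-a-yb\in K^\epsilon_b(\eta')\},\qquad V^{(k)}_{a,b}=\max_{f\in D}\phi^{(k)}_{a,b}(f),$$
with $\sup\emptyset=-\infty$. These are the scalarizations of [Ma–Xia–Zhang, 2025] for the weaker condition $\mathrm E(3\bar r/4,\eta')$. They are upper semicontinuous because the feasible pairs $(f,y)$ form a compact set.

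Let $\theta=\cot(\alpha/2)\ge1$ and $\sigma=\delta/(10\theta)$. The *grid method* queries $\phi^{(k)}_{a,b}$ for:

- $b$ in an $\alpha/4$-net of the unit sphere, in the angular distance;
- $a=p-2b$, with $p$ in a $\sigma$-net of $b^\perp\cap\overline B(1)$;
- $1\le k\le4/\epsilon$.

Both nets are chosen of minimal size. The method outputs the answer at level $k$ whenever level $k+1$ was also queried and $V^{(k)}_{a,b}=V^{(k+1)}_{a,b}>-\infty$.

**Theorem 3.1.** *Let $D\in\mathcal D(r,\eta)$ and $0<\delta\le\bar r$. The grid method uses at most $C_m\bar r^{-1}(\eta\delta)^{-(m-1)}$ queries. Its output is a subset of $\partial D$ that comes within $\delta$ of every point of $\partial D$.*

*Proof.* The number of queries is at most $C_m(\alpha\sigma)^{-(m-1)}/\bar r$, and $\alpha\sigma\ge\alpha^2\delta/20\ge\eta\delta/10$.

**Step 1.** Suppose that an output point $f$, obtained at level $k$, is interior to $D$. For small $t\in(0,\epsilon)$ we have $f+tb\in D$ and $\phi^{(k+1)}_{a,b}(f+tb)\ge V^{(k)}_{a,b}+t$. This contradicts the equality of the two values.

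**Step 2.** Let $x\in\partial D$, and choose $b$ in the net within angle $\alpha/4$ of the orient of an exterior cone at $x$. For a suitable base point,
$$x=a+y_0b+q,\qquad y_0\in[1,3],\quad q\perp b,\quad\|q\|\le\sigma.$$
Take $k=\lceil(y_0+\theta\sigma)/\epsilon\rceil$. Since $\theta\sigma=\delta/10\le0.4\epsilon$ and $\epsilon\le1/4$, we have $k+1\le4/\epsilon$. The vector $q+\theta\|q\|b$ belongs to $K^\epsilon_b(\eta')$, so
$$V^{(k+1)}_{a,b}\ge V^{(k)}_{a,b}\ge\phi^{(k)}_{a,b}(x)\ge y_0-\theta\sigma.\tag{3.1}$$

Now suppose that $f=a+yb+\beta\in D$, with $\beta\in K_b^\epsilon(\eta')$ and $y_0-\theta\sigma\le y\le(k+1)\epsilon$. Then $f-x=(y-y_0)b+\beta-q$ has norm at most $3\epsilon+2\theta\sigma<r$. Put $t=\langle f-x,b\rangle$, and let $w$ be the length of the component of $f-x$ orthogonal to $b$.

The exterior cone at $x$ contains the open cone of orient $b$ and aperture $3\alpha/4$, truncated at radius $r$. Together with the convexity of the tangent, this gives $t\le w\cot(3\alpha/4)\le2\theta w/3$. Since $\beta\in K_b(\eta')$, we also have $t\ge y-y_0+\theta(w-\sigma)$. Hence
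$$y-y_0+\theta w/3\le\theta\sigma.\tag{3.2}$$
In particular $y\le k\epsilon$, so the two values in (3.1) coincide and the answer at level $k$ is output. For this answer, (3.2) gives $w\le6\sigma$. Thus $-\theta\sigma\le y-y_0\le t\le4\theta\sigma$, and $\|f-x\|\le10\theta\sigma=\delta$. ∎

## 4. Size of the boundary

In this section we bound the area of $\partial D$ and develop a construction that matches the bound.

### 4.1 An area inequality

**Theorem 4.1.** *Let $D$ satisfy $\mathrm E(r,\eta)$ and lie in a convex body $L$. Then*
$$|\partial D|\le\frac1{\sin^m\alpha}\left(|\partial L|+\frac{mv_m}{v_{m-1}}\,\frac{\operatorname{vol}L}r\right),$$
*where the last term is zero if $r=\infty$.*

*Proof.* Fix $\alpha'\in(0,\alpha)$ and a finite $(\alpha-\alpha')$-net of the unit sphere. For $\nu$ in the net, let $S_\nu$ be the open spherical cap with center $\nu$ and radius $\alpha'$. Let $E_\nu$ consist of those $f\in\partial D$ for which $f+t\omega\notin D$ whenever $\omega\in S_\nu$ and $0<t<r$. These sets are closed and cover $\partial D$. Partition $\partial D$ into finitely many Borel sets $E$, each of diameter less than $r$ and contained in some $E_{\nu(E)}$.

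Fix such an $E$ and write $\nu=\nu(E)$. No difference of two points of $E$ has its direction in $S_\nu$. So $E$ is the graph of a $\cot\alpha'$-Lipschitz function on a subset of $\nu^\perp$, which we extend to $\nu^\perp$ with the same constant. The upward unit normal $n$ satisfies $\langle n,\nu\rangle\ge\sin\alpha'$ almost everywhere. Moreover, $\int_{S_\nu}\omega\,d\omega=v_{m-1}(\sin\alpha')^{m-1}\nu$. The area formula therefore yields
$$v_{m-1}\sin^m\alpha'\,|E|\le\int_{S_\nu}\int_E|\langle n,\omega\rangle|\,d\mathcal H^{m-1}\,d\omega=\int_{S_\nu}\int_{\omega^\perp}\#\big(E\cap(z+\mathbb R\omega)\big)\,dz\,d\omega.$$

Sum over $E$. For fixed $\omega$, the points counted on any one line are at least $r$ apart. Their number is therefore at most $1+l/r$ if the line meets $L$ in a segment of length $l$, and is zero if the line misses $L$. By Cauchy's formula, the areas of the projections of $L$ integrate over the sphere to $v_{m-1}|\partial L|$. The sum is thus at most $v_{m-1}|\partial L|+mv_m\operatorname{vol}(L)/r$. Let $\alpha'\uparrow\alpha$. ∎

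### 4.2 Carving

**Definition 4.2.** A *wall* of a compact set $D$ is a triple $(P,n,\Gamma)$, where $n\ne\mathbf 0$, $P$ is a nonempty relatively open subset of a hyperplane $\{\langle x,n\rangle=t\}$, and $\Gamma$ is an open convex cone, such that:

- $D$ coincides with $\{\langle x,n\rangle\le t\}$ in a neighborhood of $P$;
- $(P+\Gamma)\cap D=\emptyset$.

Its *weight* is $w(P)=|P|/\|n\|$. Walls are called disjoint if their sets $P$ are disjoint.

The next lemma replaces a wall by the sides of many small pits.

**Lemma 4.3.** *Let $(P,n,\Gamma)$ be a wall of $D$, and let $n_1,\dots,n_m$ be a basis such that*
$$n=\sum_i\lambda_in_i\ \text{ with all }\lambda_i>0,\qquad\Gamma':=\{x:\langle x,n_i\rangle>0\text{ for all }i\}\subset\Gamma.$$
*For each $\gamma\in(0,1)$, one can remove finitely many translates of $\Gamma'$ from $D$ so that the remaining set has disjoint walls of the form $(F,n_i,\Gamma')$, of total weight at least*
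$$(1-\gamma)\Big(\sum_i\lambda_i\Big)w(P).$$
*This can be done simultaneously on finitely many disjoint walls. The new set has the same convex hull as $D$ and is the image of $D$ under a piecewise linear homeomorphism of $\mathbb R^m$.*

*Proof.* **Step 1.** For $z$ with $H:=t-\langle z,n\rangle>0$, define the *pit* and its *mouth* by
$$T_z=(z+\Gamma')\cap\{\langle x,n\rangle\le t\},\qquad M_z=(z+\Gamma')\cap\{\langle x,n\rangle=t\}.$$
In the coordinates $\xi_i=\langle x-z,n_i\rangle$, the pit is $\{\xi_i>0\text{ for all }i,\ \sum_i\lambda_i\xi_i\le H\}$. The closed pits are therefore homothetic simplices. The closed mouths are all the positive homothets of one simplex in the hyperplane.

Choose a compact $P_0\subset P$ whose relative interior has area greater than $(1-\gamma)|P|$. By Vitali's theorem, $P_0$ contains finitely many disjoint closed mouths of total area at least $(1-\gamma)|P|$. Take them so small that the closed pits lie in the open set where $D$ is a half-space.

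The closed pits are disjoint. Indeed, a common point, moved to the hyperplane in a direction of $\Gamma'$, would become a common point of two closed mouths. For several walls the compact sets $P_0$ are disjoint, so sufficiently small pits of different walls have disjoint closures too.

**Step 2.** We have $(z+\Gamma')\setminus T_z\subset M_z+\Gamma'\subset P+\Gamma$, and this set misses $D$. Removing $z+\Gamma'$ therefore removes exactly $T_z$.

Let $F_i$ be the relatively open facet of the pit on which $\xi_i=0$. Near $F_i$ the new set is $\{\xi_i\le0\}$, and $F_i+\Gamma'\subset z+\Gamma'$. So $(F_i,n_i,\Gamma')$ is a wall. The area-weighted outer unit normals of a simplex sum to zero, which gives
$$\frac{|M_z|}{\|n\|}\,n=\sum_i\frac{|F_i|}{\|n_i\|}\,n_i.$$
Thus $w(F_i)=\lambda_iw(M_z)$, and summation proves the weight bound.

**Step 3.** No extreme point of the convex hull is removed, because $D$ is a half-space near each pit. For the last assertion, let $y$ be the barycenter of a mouth, and prolong the segment $[z,y]$ slightly at both ends. The join of this segment with the relative boundary of the mouth is a small bipyramid. A piecewise linear homeomorphism of the segment that fixes its ends and sends $y$ to $z$ extends over the join, and by the identity outside it. This extension carries $D$ onto $D\setminus T_z$. Treat the pits one at a time. ∎

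### 4.3 The optimal constant in the plane

**Theorem 4.4.** *Let $L\subset\mathbb R^2$ be a convex polygon and $\eta\in(0,1)$. Among simple polygons $D$ that satisfy $\mathrm E(\infty,\eta)$ and have convex hull $L$,*
$$\sup_D|\partial D|=\frac{|\partial L|}{\sin^2\alpha}=\frac{|\partial L|}{\eta(2-\eta)}.$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound, fix an integer $p\ge2$, and put $h=(\pi-2\alpha)/p$ and $e(t)=(\cos t,\sin t)$. We carve in $p$ rounds, using unit normals so that weight equals length. After round $j$, the cone of each wall will have two inward normals making an angle $jh$, and one of them will be the normal of the wall.

An open side of $L$ with outer normal $e(t)$ is a wall whose cone is an open half-plane. In the first round we carve it with the normals $e(t\pm h/2)$. The coefficients $\lambda_i$ sum to $1/\cos(h/2)$.

After round $j<p$, a wall has, up to reflection, normal $e(t)$ and cone normals $e(t)$ and $e(t+jh)$. Carve it with the normals $e(t-h)$ and $e(t+jh)$. Since $(j+1)h<\pi$, we have
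$$e(t)=\lambda_1e(t-h)+\lambda_2e(t+jh),\qquad\lambda_1,\lambda_2>0.$$
In particular, the new cone lies in the old one. Taking the inner product with the bisector of the new normals gives
$$\lambda_1+\lambda_2=\frac{\cos((j-1)h/2)}{\cos((j+1)h/2)}.$$

Every removed wedge has opening at least $\pi-ph=2\alpha$. By Lemmas 2.3 and 4.3, the final set is a simple polygon with convex hull $L$ that satisfies $\mathrm E(\infty,\eta)$. The product of the factors telescopes:
$$\frac{|\partial D|}{|\partial L|}\ge\frac{(1-\gamma)^p}{\cos(h/2)}\prod_{j=1}^{p-1}\frac{\cos((j-1)h/2)}{\cos((j+1)h/2)}=\frac{(1-\gamma)^p}{\sin(\alpha+h/2)\sin\alpha}.$$
Let $\gamma\to0$ and then $p\to\infty$. ∎

### 4.4 Higher dimensions

Let $u_1,\dots,u_m\in\mathbb R^{m-1}$ be unit vectors with $\langle u_i,u_j\rangle=-1/(m-1)$ for $i\ne j$. Their sum is zero. For $\zeta\in\mathbb R^{m-1}$ and $\rho>0$, set
$$n_i(\zeta,\rho)=(u_i,\ \rho-\langle\zeta,u_i\rangle),\qquad\Gamma(\zeta,\rho)=\{x:\langle x,n_i(\zeta,\rho)\rangle>0\text{ for all }i\}.$$
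These normals form a basis and sum to $m\rho e_m$. The cone is generated by the vectors $(s,1)$ with $s$ in an open regular simplex of center $\zeta$, inradius $\rho$, and circumradius $(m-1)\rho$.

Put $\Gamma_0=\Gamma(\mathbf 0,1/m)$. We call $\Gamma(\zeta,\rho)$ an *admissible cone of width $\rho$* if it is contained in $\Gamma_0$. In that case its simplex lies in the unit ball, so $\|\zeta\|\le1$. Also $1\le\|n_i\|\le\sqrt2$, because the last coordinate of $n_i$ equals $-\langle s,u_i\rangle$ for $s$ on the $i$th facet. The unit vector $\nu$ in the direction $(\zeta,1)$ therefore satisfies $\langle\nu,n_i\rangle/\|n_i\|\ge\rho/2$. Consequently,
$$\text{an admissible cone of width }\rho\ge2\sin\alpha\text{ contains some }\operatorname{int}K_\nu(\eta).\tag{4.1}$$

To narrow a cone, fix $i$ and $\tau>0$, and put
$$\tilde\rho=\frac\rho{1+\tau},\qquad\tilde\zeta=\zeta+(m-1)\tau\tilde\rho\,u_i.$$
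Write $n_j=n_j(\zeta,\rho)$ and $\tilde n_j=n_j(\tilde\zeta,\tilde\rho)$. Substitution gives
$$n_j=\tilde n_j\quad(j\ne i),\qquad n_i=\tilde n_i+m\tau\tilde\rho\,e_m=\tilde n_i+\tau\sum_j\tilde n_j.\tag{4.2}$$
Hence $\Gamma(\tilde\zeta,\tilde\rho)\subset\Gamma(\zeta,\rho)$, and Lemma 4.3 applies to a wall $(P,n_i,\Gamma(\zeta,\rho))$ with coefficients summing to $1+m\tau$.

**Lemma 4.5.** *Let $(P,e_m,\Gamma_0)$ be a wall and $0<\rho\le1/m$. Finitely many rounds of carving, with admissible cones of width at least $\rho$, produce disjoint walls of the form $(F,n_i(\zeta,\rho),\Gamma(\zeta,\rho))$ whose total weight is at least $(m\rho)^{-m}|P|$.*

*Proof.* Since $e_m=\sum_in_i(\mathbf 0,1/m)$, a first round with $\Gamma'=\Gamma_0$ multiplies the weight by at least $(1-\gamma)m$. This suffices if $\rho=1/m$.

Otherwise, choose $\tau$ with $(1+\tau)^p=1/(m\rho)$ and perform $p$ further rounds by (4.2). On each wall, use the index $i$ of its own normal. The final weight is at least
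$$(1-\gamma)^{p+1}m(1+m\tau)^p|P|.$$
As $p\to\infty$, we have $(1+m\tau)^p\to(m\rho)^{-m}$. Since $m\ge2$, it suffices to take $p$ large and then $\gamma$ small. ∎

**Theorem 4.6.** *For every convex polytope $L\subset\mathbb R^m$ with nonempty interior and every $\eta\in(0,1]$, there is a polyhedron $D$, homeomorphic to a ball and with convex hull $L$, that satisfies $\mathrm E(\infty,\eta)$ and*
$$|\partial D|\ge(2m\sin\alpha)^{-m}|\partial L|.$$
*Moreover, for every $r\in(0,\infty]$,*
$$\frac{c_m}{\bar r\,\eta^{m/2}}\le\sup_{D\in\mathcal D(r,\eta)}|\partial D|\le\frac{C_m}{\bar r\,\eta^{m/2}}.$$

*Proof.* If $2m\sin\alpha\ge1$, take $D=L$. Otherwise, apply Lemma 4.5 with $\rho=2\sin\alpha$ to all open facets simultaneously, using for each facet orthonormal coordinates in which its outer normal is $e_m$. The area of each resulting wall is at least its weight. The cone condition follows from (4.1) and Lemma 2.3.

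In the second assertion, the upper bound is Theorem 4.1 with $L=\overline B(1)$. The lower bound follows by applying Lemma 2.4 to the example with $L=Q$. ∎

**Remark 4.7.** In (4.2), only the facet of the cone that is parallel to the wall is moved. The weight grows by a factor $1+m\tau$ while $\rho^{-m}$ grows by $(1+\tau)^m$, and these agree to first order. This is why many small steps lose no power of the aperture.

## 5. Optimality among all scalarizations

The walls of Section 4 are parallel to a facet of their cones, so a narrow hole drilled along the cone stays close to the wall. To hide deep holes, we need horizontal walls.

### 5.1 Terraces

Write $Q^-=Q\cap\{x_m\le0\}$ and $Q^0=Q\cap\{x_m=0\}$.

**Definition 5.1.** A *terrace of ratio $\Lambda\ge2$* consists of a compact set $D\subset Q^-$ and finitely many affine maps
$$A_j(x)=z_j+\sigma_j(\Lambda^{-1}x'+x_m\zeta_j,\ x_m),\qquad\sigma_j>0,\quad\Gamma(\zeta_j,1/(m\Lambda))\subset\Gamma_0,\tag{5.1}$$
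with the following properties.

- **(T1)** $D$ coincides with $Q^-$ outside a compact subset of $\operatorname{int}Q$.
- **(T2)** For each $x\in\partial D\cap\operatorname{int}Q$, there is an admissible cone $\Gamma$ of width $1/(m\Lambda)$ with $(x+\Gamma)\cap D=\emptyset$.
- **(T3)** The *cells* $A_jQ$ are pairwise disjoint subsets of $\operatorname{int}Q$, with $D\cap A_jQ=A_jQ^-$ and $D\cap A_j(Q^0+\Gamma_0)=\emptyset$.

Its *gain* is $g=\sum_j|A_jQ^0|/|Q^0|=\sum_j(\sigma_j/\Lambda)^{m-1}$. Its *resolution* $\ell\in(0,1]$ is the smallest singular value among the linear parts of the $A_j$.

The linear part of $A_j$ maps $\Gamma(\zeta,\rho)$ onto $\Gamma(\zeta_j+\zeta/\Lambda,\rho/\Lambda)$, and it maps $\Gamma_0$ into itself. Points of $D\cap\partial Q$ have exterior half-spaces. By (4.1), a terrace therefore satisfies $\mathrm E(\infty,\eta)$ whenever $\Lambda\le1/(2m\sin\alpha)$.

**Lemma 5.2.** *For every $\Lambda\ge2$, there is a terrace of ratio $\Lambda$ and gain at least $6^{-m}\Lambda^{m-1}$.*

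*Proof.* **Step 1.** Apply Lemma 4.5 to the open top face of $Q^-$, with $\rho=2/(m\Lambda)$, keeping all closed pits inside $\operatorname{int}Q$. The resulting walls have total weight at least $\Lambda^m/2$.

Choose pits for one more round, using (4.2) with $\tau=1$ and taking $\gamma=1/2$. Their mouths have total weight at least $\Lambda^m/4$, and their cones $\Gamma'$ have width $1/(m\Lambda)$. In the coordinates of Lemma 4.3, such a pit is
$$T=\Big\{\xi_j>0\text{ for all }j,\ \ \xi_i+\sum_j\xi_j\le H\Big\},\qquad\text{where }\sum_j\xi_j=\frac{x_m-z_m}\Lambda.$$

This time we leave the tip $T^-=T\cap\{\sum_j\xi_j\le H/3\}$ in place. That is, we remove only the open set $W=(z+\Gamma')\cap\{\sum_j\xi_j>H/3\}$, which satisfies $W+\Gamma'\subset W$. The floor $F=T\cap\{\sum_j\xi_j=H/3\}$ lies in $\operatorname{int}T$, and $F+\Gamma'\subset W$. So $(F,e_m,\Gamma')$ is a wall of the resulting set $D$. Property (T1) holds by construction, and (T2) follows from Lemma 2.3.

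**Step 2.** Let $M$ be the mouth of $T$. Then
$$\operatorname{vol}T=\frac{H\,w(M)}m,\qquad\operatorname{vol}T^-=\frac{\Lambda H|F|}{3m},\qquad\frac{\operatorname{vol}T^-}{\operatorname{vol}T}=2\cdot3^{-m},$$
where the ratio is computed in the coordinates $\xi$. Thus $|F|=2\cdot3^{1-m}w(M)/\Lambda$, and the floors have total area at least $3^{1-m}\Lambda^{m-1}/2$.

Fill half the area of each floor with disjoint closed axis-parallel $(m-1)$-cubes, taken in a fixed compact subset of that floor. Each cube equals $A_jQ^0$ for a map (5.1) whose $\zeta_j$ is the center of the floor's cone. The cells of one floor are parallel prisms over disjoint cubes, so they are disjoint. If the cubes are small enough, cells of different floors are disjoint as well, and each cell lies in $\operatorname{int}Q$ and in the neighborhood where $D$ is a half-space. Also $A_j(Q^0+\Gamma_0)\subset F+\Gamma'$. This proves (T3), and the gain is at least $6^{1-m}\Lambda^{m-1}/4\ge6^{-m}\Lambda^{m-1}$. ∎

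Terraces can be inserted into one another, which will give control of the resolution.

**Lemma 5.3.** *Given terraces with ratios, gains, and resolutions $(\Lambda,g,\ell)$ and $(\tilde\Lambda,\tilde g,\tilde\ell)$, there is a terrace of ratio $\Lambda\tilde\Lambda$, gain $g\tilde g$, and resolution at least $\ell\tilde\ell$.*

*Proof.* Denote the terraces by $(D,A_j)$ and $(\tilde D,\tilde A_i)$. Form $D^*\subset D$ by replacing each $A_jQ^-$ with $A_j\tilde D$, and use the maps $A_j\tilde A_i$. They have the form (5.1), with the stated ratio, gain, and resolution. By (T1) for $\tilde D$, the sets $D^*$ and $D$ differ only within a compact subset of the interiors of the cells. Hence $D^*$ is compact and satisfies (T1).

We claim that, for $x\in Q^-\cap\operatorname{int}Q$ and an admissible cone $\Gamma$,
$$(x+\Gamma)\cap\tilde D=\emptyset\quad\Longrightarrow\quad A_j(x+\Gamma)\cap D^*=\emptyset.\tag{5.2}$$
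Let $y\in x+\Gamma$. The last coordinate increases along the segment $(x,y]$, and this segment avoids $Q^-\cap\partial Q\subset\tilde D$. So either $y\in Q^-\setminus\tilde D$, or $[x,y)$ meets $Q^0$ and $y\in Q^0+\Gamma_0$. In both cases $A_jy\notin D^*$, by construction or by (T3).

At boundary points of $D^*$ interior to a cell, (T2) now follows from (5.2). Every other boundary point in $\operatorname{int}Q$ belongs to $\partial D$, and we narrow its cone about the same center. Applying (5.2) to the points of $\tilde A_iQ^0$ gives the last requirement of (T3). Its other requirements are immediate. ∎

### 5.2 The lower bound

Let $D$ satisfy $\mathrm E(r,\eta)$. Call $T\subset D$ a *$\delta$-hole* if $D\setminus T$ is closed and satisfies $\mathrm E(r,\eta)$, and $\partial(D\setminus T)$ contains the center of an open ball of radius $3\delta$ contained in $D$.

**Lemma 5.4.** *If some $D\in\mathcal D(r,\eta)$ has $J$ pairwise disjoint $\delta$-holes, then $N(r,\eta,\delta)\ge J/3$.*

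*Proof.* Fix the random choices of a method with $N$ queries, and run it on $D$. At least $J-N$ holes contain none of the answers. For such a hole $T$, each answer is also the lexicographically smallest maximizer over $D\setminus T$. By induction on the queries, the runs on $D$ and $D\setminus T$ coincide.

The two boundaries are at Hausdorff distance at least $3\delta$, so the common output fails for one of them. Averaging over the random choices and a uniformly chosen hole gives $1-N/J\le1/3+1/3$. ∎

**Lemma 5.5.** *Take $r=\infty$.*

*(a) A terrace of ratio $\Lambda\le1/(2m\sin\alpha)$, gain $g$, and resolution $\ell$ has at least $g(\Lambda/(6\delta))^{m-1}$ pairwise disjoint $\delta$-holes whenever $\delta\le\ell/16$.*

*(b) If $\eta\le1/2$ and $\delta\le1/16$, then $Q^-$ has at least $(12\delta)^{-(m-1)}$ pairwise disjoint $\delta$-holes.*

*Proof.* (a) The horizontal cube $A_j(\frac12Q^0)$ has side $\sigma_j/\Lambda$. It contains a grid of spacing $6\delta/\Lambda$ with at least $(\sigma_j/(6\delta))^{m-1}$ points. For each grid point $y$, the ball $y+\overline B(\ell/2)$ lies in the cell $A_jQ$, where $D$ is the half-space $\{x_m\le y_m\}$. Put
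$$z=y-3\delta(\zeta_j,1),\qquad\Gamma=\Gamma(\zeta_j,1/(m\Lambda)),\qquad T=(z+\Gamma)\cap\{x_m\le y_m\}.$$

Every point of the mouth of $T$ is at distance less than $3\delta/\Lambda$ from $y$, and $\|z-y\|<5\delta$. Since $8\delta\le\ell/2$, both $T$ and the open ball of radius $3\delta$ about $z$ lie in $D\cap A_jQ$. The rest of $z+\Gamma$ lies in $A_j(Q^0+\Gamma_0)$ and so misses $D$.

By (4.1) and Lemma 2.3, the set $D\setminus T=D\setminus(z+\Gamma)$ satisfies $\mathrm E(\infty,\eta)$. Its boundary contains $z$, so $T$ is a $\delta$-hole. Holes in the same cell are disjoint because their mouths are, and distinct cells are disjoint. Summing over $j$ gives the count.

(b) Take a grid of spacing $12\delta$ in $\frac12Q^0$, and let $T=Q^-\cap(y-3\delta e_m+\operatorname{int}K_{e_m}(\eta))$ for each grid point $y$. Since $\alpha\le\pi/3$, this set lies in the open ball of radius $6\delta$ about $y$. The same reasoning applies. ∎

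We can now prove the main result.

**Theorem 5.6.** *Let $m\ge2$, $r\in(0,\infty]$, and $\eta\in(0,1/2]$.*

*(i) There is $\delta_0=\delta_0(m,\eta)>0$ such that, for $0<\delta\le\delta_0\bar r$,*
$$\frac{c_m}{\bar r\,(\eta\delta)^{m-1}}\le N(r,\eta,\delta)\le\frac{C_m}{\bar r\,(\eta\delta)^{m-1}}.$$

*(ii) For every $\kappa\in(0,1]$, there are $c,\mu>0$, depending only on $m$ and $\kappa$, such that*
$$N(r,\eta,\delta)\ge\frac{c\,\eta^\kappa}{\bar r\,(\eta\delta)^{m-1}}\qquad\text{for }0<\delta\le\eta^\mu\bar r.$$

*Proof.* The upper bound is Theorem 3.1. For the lower bounds, put $\hat\delta=4\sqrt m\,\delta/\bar r$ and $\Lambda=1/(2m\sin\alpha)$, so that
$$\frac1{8m^2\eta}\le\Lambda^2\le\frac1\eta.\tag{5.3}$$

**Step 1.** Suppose that a closed subset of $Q$ satisfies $\mathrm E(\infty,\eta)$ and has $J$ pairwise disjoint $\hat\delta$-holes for $r=\infty$. Place a scaled copy in each cube of Lemma 2.4. The union belongs to $\mathcal D(r,\eta)$, and it remains in this class when one hole is removed from one copy. It therefore has at least $(4\bar r)^{-m}J$ pairwise disjoint $\delta$-holes. By Lemma 5.4,
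$$N(r,\eta,\delta)\ge\frac{J}{3(4\bar r)^m}=c_m\,\frac{J\hat\delta^{\,m-1}}{\bar r\,\delta^{m-1}}.\tag{5.4}$$

**Step 2.** If $\Lambda\ge2$, take the terrace of ratio $\Lambda$ from Lemma 5.2. Its resolution $\ell$ depends only on $m$ and $\eta$. For $\hat\delta\le\ell/16$, Lemma 5.5(a) and (5.3) give
$$J\hat\delta^{\,m-1}\ge c_m\Lambda^{2(m-1)}\ge c_m\eta^{-(m-1)}.$$
If $\Lambda<2$, then $\eta\ge1/(32m^2)$, and Lemma 5.5(b) gives the same final bound for $\hat\delta\le1/16$. Now (5.4) proves (i).

**Step 3.** Fix a terrace of ratio $\Lambda_0=6^{m/\kappa}$ from Lemma 5.2. Its gain is at least $\Lambda_0^{m-1-\kappa}$. Let $\ell_0$ be its resolution, and set $\mu=\log_2(64\sqrt m/\ell_0)$. Since $\eta\le1/2$, the hypothesis $\delta\le\eta^\mu\bar r$ implies
$$\hat\delta\le\tfrac1{16}\,\eta^{\log_2(1/\ell_0)}\le\tfrac1{16}.\tag{5.5}$$
If $\Lambda<\Lambda_0$, then $\eta$ is bounded below in terms of $m$ and $\kappa$, and Lemma 5.5(b) suffices.

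Otherwise, choose $k\ge1$ with $\Lambda_0^k\le\Lambda<\Lambda_0^{k+1}$. Lemma 5.3 gives a terrace of ratio $\Lambda_0^k$, gain at least $\Lambda_0^{k(m-1-\kappa)}$, and resolution at least $\ell_0^k$. As $2^k\le\Lambda\le1/\eta$, inequality (5.5) gives $\hat\delta\le\ell_0^k/16$. Lemma 5.5(a) and (5.3) then yield
$$J\hat\delta^{\,m-1}\ge6^{1-m}(\Lambda/\Lambda_0)^{2(m-1)-\kappa}\ge c\,\eta^{\kappa-(m-1)}.$$
Together with (5.4), this proves (ii). ∎

## 6. Concluding remarks

Under the exterior cone condition alone, and in the range of Theorem 5.6(i), the numbers of orients, base points, and levels must be multiplied. A further reduction of the parameter space, an adaptive choice of parameters, or a different family of scalarizations can save at most a dimensional constant in the worst case. Larger savings require more information about the set.

Three questions remain open. For $m\ge3$, Theorems 4.1 and 4.6 place the optimal area constant between $(2m\sin\alpha)^{-m}$ and $\sin^{-m}\alpha$, and we do not know its exact value. We have not shown that the factor $\eta^\kappa$ can be removed at polynomially small accuracies. Finally, our lower bound does not describe the transition to the convex rate as $\eta\to1$.

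## References

- H. Abbas and A. Azzouz (2026). Rectifiability of the straight visible boundary and the limits of segment-based Hardy criteria. arXiv:2609.22407.
- G. Barles, P. Cardaliaguet, O. Ley, and A. Monteillet (2009). Uniqueness results for nonlocal Hamilton–Jacobi equations. *J. Funct. Anal.* 257. arXiv:0803.2480.
- P. Bose, O. Cheong, and V. Dujmović (2011). A note on the perimeter of fat objects. *Comput. Geom.* 44, 1–8.
- A. Cellina (1993). On minima of a functional of the gradient: sufficient conditions. *Nonlinear Anal.* 20.
- A. Cholaquidis, A. Cuevas, and R. Fraiman (2014). On Poincaré cone property. *Ann. Statist.* 42, 255–284.
- R. M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10.
- K. J. Falconer (1986). Sets with prescribed projections and Nikodym sets. *Proc. London Math. Soc.* (3) 53.
- Z. Gyenes (2011). The ratio of the perimeter and the area of unions of copies of a fixed set. *Discrete Comput. Geom.* 45.
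- J. Ma, W. Xia, and J. Zhang (2025). Characterizing nonconvex boundaries via scalarization. arXiv:2510.09918.
- A. S. Nemirovski and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley.
- A. Pascoletti and P. Serafini (1984). Scalarizing vector optimization problems. *J. Optim. Theory Appl.* 42.
- O. Teytaud (2011). Comparison-based complexity of multiobjective optimization. *Proc. GECCO 2011.*
- Q. Zhang (2024). Optimal scalarizations for sublinear hypervolume regret. *Proc. NeurIPS 2024.*
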